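# An Elementary Proof of the Level and Consistency of a Density Model Size Test

Claude

*Autonomous unpublished manuscript*

***Abstract*— Consider an increasing sequence of classes of densities, and let $k^*$ be the index of the first class that contains the density of the data. Biau and Devroye constructed a test of $\{k^*=k_0\}$ that has level $\alpha$ for large $n$ and whose error of the second kind is at most $Kn^{V-1/2}e^{-2n^{1/3}}$, where $V$ is a Vapnik-Chervonenkis dimension. Their proof rests on Talagrand's sharp tail bound for empirical processes. We prove both statements under the same hypotheses, with a short permutation argument in place of that bound. The proof yields $\alpha/4$ instead of $\alpha$, and $n^{V/2}$ instead of $n^{V-1/2}$.**

***Index Terms*— Bounded difference inequality, hypothesis testing, minimum distance estimate, symmetrization, Vapnik-Chervonenkis dimension.**

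## I. Introduction

Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be classes of densities on $\mathbb R^d$, each closed in $L_1$. We observe independent random variables $X_1,\ldots,X_n$ whose common density $f$ lies in one of these classes, and we set

$$k^*=\min\{k\ge1: f\in\mathcal F_k\}.$$

For a given integer $k_0\ge 1$, Biau and Devroye [1] test $\{\mathbf H_0:k^*=k_0\}$ against $\{\mathbf H_1:k^*\ne k_0\}$ by penalizing the minimum distance criterion of Devroye and Lugosi [2]. Their result has two parts, one on the level of the test and one on its power.

The hard part is the power. It calls for a bound on the probability that the empirical measure deviates by more than $n^{-1/3}$ somewhere on a Vapnik-Chervonenkis class. The bound must have Hoeffding's exact exponent and a polynomial factor of low degree. In [1], which contains the only proof known to us, it is taken from a deep theorem of Talagrand [3].

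In this note we prove the required bound directly. We draw about $\sqrt n$ auxiliary points and group together the sets that contain the same auxiliary points. There are few groups, and one exponential moment computation shows that the empirical process is nearly constant on each of them. The bounded difference inequality then handles a whole group as Hoeffding's inequality handles a single set. This step uses no chaining, packing numbers or isoperimetry. We also treat both kinds of error by the same deterministic comparison, which removes the union bound over models from the proof of the level.

Section II recalls the test and lists our tools. Section III states the results and relates them to earlier work. Section IV contains the proofs.

## II. The testing procedure

### A. Presentation

Write $\mu(A)=\int_A f$, and let $\mu_n$ be the empirical measure of the sample. The Yatracos classes

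$$\mathcal A_k=\big\{\{x:g(x)\ge h(x)\}:g,h\in\mathcal F_k\big\}$$

increase with $k$. We denote by $\mathcal V_k$ the Vapnik-Chervonenkis dimension of $\mathcal A_k$, that is, the largest size of a finite set all of whose subsets are traces of members of $\mathcal A_k$. For a density $g$, put

$$\Delta_k(g)=\sup_{A\in\mathcal A_k}\Big|\int_A g-\mu_n(A)\Big|.$$

A minimum distance estimate is any $f_{n,k}\in\mathcal F_k$ with $\Delta_k(f_{n,k})<\inf_{g\in\mathcal F_k}\Delta_k(g)+1/n$.

The test of [1] is specified by a constant $C$ and a sequence of weights. By definition, $C$ is a universal constant for which

$$\mathbf E\{\Delta_k(f)\}\le C\sqrt{\mathcal V_k/n} \tag{1}$$

(see [2, Ch. 4]). Given $\alpha\in(0,1)$, the weights $x_k\ge0$, $k>k_0$, are chosen so that

$$\sum_{k>k_0}e^{-2x_k^2}\le\alpha/4. \tag{2}$$

Model $k$ receives the score $Q_n(k)=\Delta_k(f_{n,k})+\mathrm{pen}_n(k)$, where

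$$\mathrm{pen}_n(k)=\begin{cases}-n^{-1/3}-1/n, & k<k_0,\\ 0,&k=k_0,\\ \big(x_k+C\sqrt{\mathcal V_{k_0}}\big)/\sqrt n+1/n,&k>k_0.\end{cases}$$

The test accepts $\mathbf H_0$ if and only if $Q_n(k_0)\le Q_n(k)$ for every $k\ge1$.

As in [1], suprema of empirical processes are taken to be measurable. Pollard [4, App. C] gives the customary conditions for this.

### B. Some useful results

Besides (1), which is part of the definition of the test and is not used for the power, we rely on three textbook facts.

*Sauer's lemma* [5], [6]. A class of Vapnik-Chervonenkis dimension $V$ has at most $(p+1)^V$ different traces on any $p$ points.

*The bounded difference inequality* (McDiarmid [7]). If a function $U$ of $X_1,\ldots,X_n$ changes by at most $1/n$ when one argument is changed, then

$$\mathbf P\{U>\mathbf EU+t\}\le e^{-2nt^2},\qquad t\ge0. \tag{3}$$

This applies to the supremum of $\mu_n-\mu$, of $\mu-\mu_n$, or of $|\mu_n-\mu|$ over any fixed class of sets.

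*Uniqueness of measures* (Billingsley [8, Th. 3.3]). Two probability measures that agree on a $\pi$-system, that is, a class closed under finite intersections, agree on the $\sigma$-algebra it generates.

## III. Results

We write $\mathbf P_0$ and $\mathbf P_1$ for probabilities under $\mathbf H_0$ and $\mathbf H_1$. The hypotheses below are those of Theorems 1 and 2 of [1], and the conclusions contain theirs.

*Theorem 1:* Suppose that $\mathcal V_{k_0}<\infty$ and that $\mathcal A_1$ contains a $\pi$-system generating the Borel sets of $\mathbb R^d$. Then, for all sufficiently large $n$,

$$\mathbf P_0\{\text{rejecting }\mathbf H_0\}\le\alpha/4<\alpha.$$

*Remark 1:* The proof gives the bound $e^{-2x^2}$ with $x=\inf_{k>k_0}x_k$, whether or not the series in (2) converges. Thus the constant weights $x_k=\sqrt{\log(1/\alpha)/2}$ already give level $\alpha$ for large $n$. Growing weights remain useful because they leave only finitely many scores to compute.

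*Theorem 2:* Suppose in addition that $V=\mathcal V_{k^*}<\infty$. There is a constant $K$, depending on $f$ but not on $n$, such that for all $n\ge1$,

$$\mathbf P_1\{\text{accepting }\mathbf H_0\}\le Kn^{V/2}e^{-2n^{1/3}}\le Kn^{V-1/2}e^{-2n^{1/3}}.$$

*Remark 2:* Using $\lceil n^{1/3}\log^2n\rceil$ auxiliary points in the proof reduces the factor $n^{V/2}$ to $(n^{1/3}\log^2n)^V$ for large $n$. Talagrand's theorem gives the slightly smaller factor $n^{V/3-1/6}$, which occurs inside the proof in [1] but not in the theorem stated there. We do not recover that factor.

Let us explain why the usual elementary inequalities do not give Theorem 2. At deviation $n^{-1/3}$, inequalities (1) and (3) leave a factor of order $\exp(4C\sqrt V\,n^{1/6})$ in front of $e^{-2n^{1/3}}$. The original inequality of Vapnik and Chervonenkis [6] has a smaller constant in the exponent. That of Devroye [9] has the right exponent, but it counts traces on $n^2$ points and so costs $n^{2V}$. Even counting traces on $n$ points would cost $n^V$, which is too much. Factors that are polynomial in $n\varepsilon^2$, where $\varepsilon$ is the deviation, were obtained with considerably more effort by Alexander [10], Massart [11] and Talagrand [3]; see also Vayatis [12]. The form of Talagrand's bound quoted in [1] depends in addition on the packing theorem of Haussler [13].

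Several of our ideas are borrowed. Cutting a class into small pieces and applying concentration to each piece is the general plan of [3]. Approximating a class through its traces on a random sample goes back to Dudley [14] and to Haussler and Welzl [15]. The second sample and the random permutation come from [6]. Catoni [16] combines exchangeability, exponential moments and a single chaining step, which is close in spirit to our computation. The argument that separates $f$ from the smaller models is that of [1, Prop. 1], and we include it in condensed form. Our contribution is the proof of Proposition 2 below. There, the probability that the auxiliary points fail to distinguish two sets cancels the exponential moment of the difference of those sets.

For likelihood-based approaches to the order of nested models, see Chambaz [17] and Gassiat and van Handel [18]. In [17], as here, underestimation is governed by large deviations and overestimation by moderate deviations.

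## IV. Proofs

Throughout, we put

$$Z=\Delta_{k^*}(f)=\sup_{A\in\mathcal A_{k^*}}|\mu_n(A)-\mu(A)|.$$

### A. Proof of Theorem 1

We first show that a wrong index can score as well as $k^*$ only if $Z$ is large.

*Proposition 1:* Under the assumptions of Theorem 1, there are nonrandom $c>0$ and $n_0$ such that, for $n\ge n_0$ and $k\neq k^*$, the inequality $Q_n(k)\le Q_n(k^*)$ implies

$$Z>\begin{cases}c,&k<k^*,\\ \mathrm{pen}_n(k)-\mathrm{pen}_n(k^*)-1/n,&k>k^*.\end{cases}$$

*Proof:* Since $f\in\mathcal F_{k^*}$, we have $\Delta_{k^*}(f_{n,k^*})<Z+1/n$. Hence $Q_n(k)\le Q_n(k^*)$ implies

$$Z>\Delta_k(f_{n,k})+\mathrm{pen}_n(k)-\mathrm{pen}_n(k^*)-1/n. \tag{4}$$

For $k>k^*$, drop the nonnegative first term on the right.

Now fix one of the finitely many $k<k^*$, and set

$$\rho(g)=\sup_{A\in\mathcal A_k}\Big|\int_Ag-\mu(A)\Big|,\qquad m=\inf_{g\in\mathcal F_k}\rho(g).$$

As $\mathcal A_k\subset\mathcal A_{k^*}$, we have $\Delta_k(f_{n,k})\ge m-Z$. So (4) gives $2Z>m-o(1)$, where the $o(1)$ term is nonrandom, and it suffices to check that $m>0$.

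If $m=0$, choose $g_j\in\mathcal F_k$ with $\rho(g_j)\to0$. Because $\{g_i\ge g_j\}\in\mathcal A_k$,

$$\int|g_i-g_j|=2\int_{\{g_i\ge g_j\}}(g_i-g_j)\le2\rho(g_i)+2\rho(g_j).$$

Thus $(g_j)$ converges in $L_1$ to a member $g$ of the closed class $\mathcal F_k$, and $\int_Ag=\mu(A)$ for all $A\in\mathcal A_1$. By uniqueness of measures, $f=g$ almost everywhere, which contradicts $k<k^*$. ■

*Proof of Theorem 1:* Here $k^*=k_0$. Let $x=\inf_{k>k_0}x_k$. Rejection means that $Q_n(k)<Q_n(k^*)$ for some $k\ne k^*$. For large $n$, either case of Proposition 1 then gives $Z>(x+C\sqrt{\mathcal V_{k_0}})/\sqrt n$, since this threshold is eventually below $c$. By (1), (3) and (2), in that order,

$$\mathbf P_0\{\text{rejecting }\mathbf H_0\}\le\mathbf P_0\{Z>\mathbf EZ+x/\sqrt n\}\le e^{-2x^2}\le\alpha/4. \qquad ■$$

### B. Proof of Theorem 2

The next proposition takes the place of Talagrand's inequality.

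*Proposition 2:* Let $\mathcal A$ be a class of Borel sets with Vapnik-Chervonenkis dimension $V<\infty$. For an integer $1\le\ell\le n$, put $w=4V\log(4n)/\sqrt{n\ell}$. Then, for all $t\ge0$,

$$\mathbf P\Big\{\sup_{A\in\mathcal A}|\mu_n(A)-\mu(A)|>w+t\Big\}\le2(\ell+1)^Ve^{-2nt^2}.$$

*Proof:* Write $\nu=\mu_n-\mu$. Draw $Y_1,\ldots,Y_\ell$ from $\mu$, independently of each other and of the data. For $A,B\in\mathcal A$, write $A\sim B$ if $A$ and $B$ contain the same $Y_j$'s. We claim that

$$\mathbf E\Big\{\sup_{A\sim B}\big(\nu(A)-\nu(B)\big)\Big\}\le w. \tag{5}$$

Granting (5), fix values of the $Y_j$'s for which the same bound holds with the expectation taken over the data alone. The relation $\sim$ now splits $\mathcal A$ into at most $(\ell+1)^V$ nonrandom groups. If $\mathcal G$ is a group and $B\in\mathcal G$, then $\mathbf E\nu(B)=0$, so for either sign

$$\mathbf E\Big\{\sup_{A\in\mathcal G}\pm\nu(A)\Big\}=\mathbf E\Big\{\sup_{A\in\mathcal G}\pm\big(\nu(A)-\nu(B)\big)\Big\}\le w.$$

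Applying (3) to each group and each sign, and summing, gives the proposition.

To prove (5), let $X_1',\ldots,X_n'$ be a further independent sample from $\mu$. For $h=\mathbf 1_A-\mathbf 1_B$ with $A,B\in\mathcal A$, set

$$S_h=\sum_{i=1}^n\big(h(X_i)-h(X_i')\big),\qquad E_h=\{h(Y_1)=\cdots=h(Y_\ell)=0\}.$$

The event $E_h$ says that $A\sim B$. Let $R$ be the largest $S_h$ among those $h$ for which $E_h$ occurs. The average of $S_h$ over the $X_i'$ is $n(\nu(A)-\nu(B))$, so the left side of (5) is at most $\mathbf ER/n$.

Condition on the unordered set of all $N=2n+\ell\le 3n$ points, which are almost surely distinct. The labels $X_i,X_i',Y_j$ are then assigned to these points uniformly at random. By Sauer's lemma, the functions $h$ have at most $(N+1)^{2V}\le(4n)^{2V}$ different restrictions to the $N$ points. Fix one restriction, and let $r$ be the number of points where it is nonzero. The $Y_j$'s are drawn without replacement, so $E_h$ has conditional probability at most

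$$(1-r/N)^\ell\le e^{-\lambda^2r},\qquad\text{where }\lambda=\tfrac12\sqrt{\ell/n}. \tag{6}$$

Condition further on the $Y_j$'s, which determine whether $E_h$ occurs, and on the unordered pairs $\{X_i,X_i'\}$. The orders within the pairs are independent and uniform, so the conditional mean of $e^{\lambda S_h}$ is

$$\prod_{i=1}^n\cosh\Big(\lambda\big(h(X_i)-h(X_i')\big)\Big)\le\exp\Big(\lambda^2\sum_{i=1}^n\big(h(X_i)^2+h(X_i')^2\big)\Big)\le e^{\lambda^2r}. \tag{7}$$

Here we used $\cosh u\le e^{u^2/2}$ and $(a-b)^2\le2a^2+2b^2$.

The bounds (6) and (7) cancel. Given the $N$ points, $\mathbf 1_{E_h}e^{\lambda S_h}$ therefore has mean at most $1$, whatever the value of $r$. Since $e^{\lambda R}$ is at most the sum of these variables over the different restrictions, $\mathbf Ee^{\lambda R}\le(4n)^{2V}$. Jensen's inequality gives $\mathbf ER\le2V\log(4n)/\lambda=nw$, which proves (5). ■

*Proof of Theorem 2:* Here $k_0\ne k^*$, and acceptance implies $Q_n(k_0)\le Q_n(k^*)$. If $k_0>k^*$, then

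$$\mathrm{pen}_n(k_0)-\mathrm{pen}_n(k^*)-1/n=n^{-1/3}.$$

Since also $n^{-1/3}\le c$ eventually, either case of Proposition 1 shows that, for large $n$, acceptance implies $Z>n^{-1/3}$.

Apply Proposition 2 to $\mathcal A_{k^*}$ with $\ell=\lceil\sqrt n\,\rceil$ and $t=n^{-1/3}-n^{-2/3}$. Then $w=\mathrm O(n^{-3/4}\log n)$, so $w+t\le n^{-1/3}$ for large $n$. Moreover $2nt^2\ge2n^{1/3}-4$. Hence, for large $n$,

$$\mathbf P_1\{\text{accepting }\mathbf H_0\}\le\mathbf P_1\{Z>n^{-1/3}\}\le2e^4(\sqrt n+2)^Ve^{-2n^{1/3}}\le Kn^{V/2}e^{-2n^{1/3}},$$

with $K=2e^43^V$. Enlarging $K$ covers the finitely many remaining values of $n$. Finally, $\mathcal A_{k^*}$ generates the Borel sets and so contains two different sets. Thus $V\ge1$, and $V/2\le V-1/2$. ■
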